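# A Short Convergence Proof for Low-rank Moment Matrix Completion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the convergence theorem for the moment matrix completion iteration of Ma and Zhi. One inequality, obtained by expanding a square, shows that the iterates converge to a fixed point which solves the regularized problem. The starting matrix and the parameter $\mu>0$ are arbitrary. The step size $\tau>0$ must satisfy $\tau\|\mathcal L\|^2<2$, where $\mathcal L$ stacks the constraint operators, and this covers the original interval. The original statement also describes the limit as the unique optimal solution satisfying a residual bound. We prove convergence to such a solution whenever there is exactly one, and show by an example that there may be none or infinitely many.

**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization

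**General Terms:** algorithms, theory

**Keywords:** moment matrix completion, nuclear norm minimization, fixed point iteration, convergence.

## 1. INTRODUCTION

Real solutions of a polynomial system

$$g_1=\cdots=g_{s_1}=0,\qquad g_j\ge 0\quad (j\in J:=\{s_1+1,\dots,s_2\})$$

can be extracted from positive semidefinite moment matrices satisfying a rank condition [7]. To find such matrices of low rank, Ma and Zhi [9] solve

$$\min_{X\succeq0,\ Z_j\succeq0}\ \mu\|X\|_*+\frac12\|\mathcal A(X)-b\|^2+\frac12\sum_{j\in J}\|\mathcal C_j(X)-Z_j\|^2. \tag{1}$$

Here $X$ is a symmetric $m\times m$ matrix, $\|X\|_*$ is its nuclear norm, and $\mu>0$. The linear operators $\mathcal A$ and $\mathcal C_j$ encode the equations and the inequalities. Let $U_+$ denote the positive semidefinite part of a symmetric matrix $U$, and put

$$G(X,Z):=\mu I+\mathcal A^*(\mathcal A(X)-b)+\sum_{j\in J}\mathcal C_j^*(\mathcal C_j(X)-Z_j).$$

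The thresholding operator of [9] is $\mathcal T_\nu(U)=(U-\nu I)_+$, so the iteration [9, (21)] is

$$Z_j^{k+1}=\mathcal C_j(X^k)_+,\qquad X^{k+1}=\big(X^k-\tau G(X^k,Z^{k+1})\big)_+ . \tag{2}$$

The main theorem [9, Theorem 3] concerns the step sizes

$$a<\tau<\min\Big(3a,\ \frac1{2\sum_j\|\mathcal C_j\|^2}\Big),\qquad a=\frac1{2(\|\mathcal A\|^2+\sum_j\|\mathcal C_j\|^2)}, \tag{3}$$

with $1/0=\infty$. It states that (2) converges to the unique optimal solution $(X^*,Z^*)$ of (1) satisfying the fixed point equations

$$Z_j^*=\mathcal C_j(X^*)_+,\qquad X^*=\big(X^*-\tau G(X^*,Z^*)\big)_+ \tag{4}$$

and the residual bound

$$\|\mathcal A(X^*)-b\|^2+\sum_{j\in J}\|\mathcal C_j(X^*)-Z_j^*\|^2<\frac{\mu^2}{m\max_{1\le j\le s_2}\|g_j\|_2^2}. \tag{5}$$

The proof in [9] uses the subdifferential of the nuclear norm, an eigenvalue perturbation bound, and two nonexpansiveness lemmas with their equality cases. One of these lemmas is imported from [8].

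General optimization theory offers other proofs. Eliminating $Z$ turns (2) into a projected gradient method for a linear function plus a squared distance. One first shows that the squared distance is differentiable with Lipschitz gradient. One can then use averaged operators, together with the existence of minimizers and their characterization as fixed points [3, 4]. Alternatively, one can combine a descent estimate with quasi-Fejér convergence [6, 10]. Gibali, Sabach and Voldman [5, Proposition 5] keep the slack variable in the closely related CQ algorithm. They allow nonconvex sets, and obtain convergence from the Kurdyka–Łojasiewicz inequality for step sizes that do not cover all of (3).

**Main results.** Let $\mathcal L(X):=(\mathcal A(X),(\mathcal C_j(X))_{j\in J})$. We prove that, for $\tau>0$ with $\tau\|\mathcal L\|^2<2$, the iteration (2) converges to an optimal solution satisfying (4) (Theorem 1). This includes every $\tau$ in (3). If exactly one optimal solution satisfies (4) and (5), as the statement in [9] presupposes, then it is the limit (Corollary 1). That presupposition cannot be made part of the conclusion, since both existence and uniqueness can fail (Example 1).

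Theorem 1 can also be deduced from [4], so our contribution is the proof. It uses no differentiability or Lipschitz property of a distance function, no subdifferential or optimality condition, and no convergence theorem for operators or sequences. The existence of a minimizer is not needed in advance. A single inequality is tested at the current iterate, at a cluster point, and at an arbitrary feasible point. These three choices give descent, convergence and optimality.

The ingredients have precedents. Keeping the slack variable and expanding the quadratic exactly is done in [5]. Our inequality is a two-block form of the one-step estimates of Beck and Teboulle [1, Lemma 2.3] and Bredies and Lorenz [2, Lemma 1]. Comparing the iterates with a point of lower objective value, and paying for any increase in distance by the decrease of the objective, is the quasi-Fejér idea used by Iusem [6] and Salzo [10]. No result of these papers is assumed.

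**Structure of the paper.** Section 2 fixes the notation. Section 3 contains the proof. Section 4 gives examples concerning uniqueness, the bound (5) and the step size.

## 2. THE REGULARIZED COMPLETION PROBLEM

Let $\mathbb S^m$ be the space of real symmetric $m\times m$ matrices, with inner product $\langle U,V\rangle=\operatorname{Tr}(UV)$, and let $\mathbb S^m_+$ be its positive semidefinite cone. The symbol $\|\cdot\|$ denotes the Euclidean (Frobenius) norm of a vector, matrix or tuple, and the induced norm of an operator.

In this section and the next, $\mathcal A:\mathbb S^m\to\mathbb R^p$ and $\mathcal C_j:\mathbb S^m\to\mathbb S^{m_j}$ are arbitrary linear maps, $b\in\mathbb R^p$, and $J$ may be empty. We identify a symmetric matrix with the vector $\mathbf{svec}$ used in [9]. This identification is taken to be isometric, as the projection formula [9, (17)] requires.

Write $\Omega:=\mathbb S^m_+\times\prod_{j\in J}\mathbb S_+^{m_j}$ and define the residual

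$$R(X,Z):=\mathcal L(X)-(b,Z).$$

Then $G(X,Z)=\mu I+\mathcal L^*(R(X,Z))$. Since $\|X\|_*=\operatorname{Tr}X$ for $X\succeq0$, problem (1) asks for the minimum over $\Omega$ of the quadratic polynomial

$$F(X,Z):=\mu\operatorname{Tr}X+\tfrac12\|R(X,Z)\|^2 .$$

The spectral decomposition of a symmetric matrix gives $U=U_++U_-$ with $U_+\succeq0\succeq U_-$ and $\langle U_+,U_-\rangle=0$. The matrix $U_+=\frac12(U+\sqrt{U^2})$ depends continuously on $U$. Two positive semidefinite matrices have nonnegative inner product, so

$$\langle U-U_+,\,V-U_+\rangle=\langle U_-,V\rangle\le0\qquad\text{for all }V\succeq0. \tag{6}$$

## 3. CONVERGENCE ANALYSIS

For $\tau>0$ put $c:=1/\tau-\|\mathcal L\|^2/2$.

**Lemma 1** *Let $(X',Z')$ be obtained from $X\in\mathbb S^m$ by one step of (2), and let $D=X'-X$. Then for every $(Y,V)\in\Omega$,*

$$F(Y,V)-F(X',Z')\ \ge\ c\|D\|^2+\frac1\tau\langle D,\,X-Y\rangle. \tag{7}$$

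*Proof.* Put $G=G(X,Z')$ and

$$r=R(X,Z'),\qquad s=R(Y,V),\qquad s'=R(X',Z')=r+\mathcal L(D).$$

Expanding both squares about $r$ gives

$$\tfrac12\|s\|^2-\tfrac12\|s'\|^2=\langle r,s-s'\rangle+\tfrac12\|s-r\|^2-\tfrac12\|\mathcal L(D)\|^2 .$$

We drop $\frac12\|s-r\|^2$, substitute $s-s'=\mathcal L(Y-X')-(0,V-Z')$, and add $\mu\operatorname{Tr}(Y-X')$. The result is

$$F(Y,V)-F(X',Z')\ge\langle G,Y-X'\rangle-\sum_{j\in J}\langle \mathcal C_j(X)-Z_j',\,V_j-Z_j'\rangle-\tfrac12\|\mathcal L\|^2\|D\|^2 .$$

By (6) with $U=\mathcal C_j(X)$, each inner product in the sum is nonpositive. For $U=X-\tau G$ we have $U_+=X'$ and $U-U_+=-D-\tau G$, so (6) gives

$$\tau\langle G,Y-X'\rangle\ge\langle D,X'-Y\rangle=\|D\|^2+\langle D,X-Y\rangle .$$

These two bounds yield (7). □

**Theorem 1** *Let $\mu>0$, and let $\tau>0$ satisfy $\tau\|\mathcal L\|^2<2$. For every $X^0\in\mathbb S^m$, the sequence $(X^k,Z^k)$ generated by (2) converges to an optimal solution of (1) satisfying (4).*

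*Proof.* We have $c>0$. For $k\ge1$ the iterates lie in $\Omega$. Write $F_k=F(X^k,Z^k)$ and $D^k=X^{k+1}-X^k$. We apply (7) at $X=X^k$ with three choices of $(Y,V)$.

*The current iterate.* The choice $(Y,V)=(X^k,Z^k)$ gives

$$c\|D^k\|^2\le F_k-F_{k+1}. \tag{8}$$

Hence $\mu\|X^k\|\le\mu\operatorname{Tr}X^k\le F_k\le F_1$. So the $X^k$ are bounded, and by (2) so are the $Z^k$. Let $(X^*,Z^*)\in\Omega$ be a cluster point. Since $F$ is continuous, $F_k$ decreases to $F^*:=F(X^*,Z^*)$.

*The cluster point.* For $(Y,V)=(X^*,Z^*)$ the left side of (7) is nonpositive, so $\langle D^k,X^k-X^*\rangle\le0$. Therefore

$$\|X^{k+1}-X^*\|^2\le\|X^k-X^*\|^2+\|D^k\|^2 .$$

By this and (8), the nonnegative sequence

$$c\|X^k-X^*\|^2+(F_k-F^*)$$

is nonincreasing. It tends to $0$ along a subsequence, hence it tends to $0$. Thus $X^k\to X^*$. By continuity in (2), $Z^k$ also converges, necessarily to $Z^*$, and (4) holds.

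*An arbitrary point.* Fix $(Y,V)\in\Omega$ and let $k\to\infty$ in (7). Since $D^k\to0$, we obtain $F(Y,V)\ge F^*$. □

Every step size in (3) is covered. Indeed $\|\mathcal L\|^2\le\|\mathcal A\|^2+\sum_j\|\mathcal C_j\|^2=1/(2a)$, so $\tau<3a$ implies $\tau\|\mathcal L\|^2<3/2$. It remains to treat the clauses of [9, Theorem 3] on uniqueness and on the bound (5).

**Corollary 1** *Under the assumptions of Theorem 1, the following hold.*

1. *Every solution of (4) is optimal for (1).*
2. *All optimal solutions have the same residual $R(X,Z)$ and the same trace $\operatorname{Tr}X$. In particular, (5) holds at all of them or at none.*
3. *If exactly one optimal solution satisfies (4) and (5), then (2) converges to it from every $X^0$.*

*Proof.* The iteration started at a solution of (4) is constant, so Theorem 1 gives the first claim.

If two optimal solutions have residuals $r$ and $s$, their midpoint lies in $\Omega$ and has value $\min_\Omega F-\frac18\|r-s\|^2$. Hence $r=s$. The traces then agree because the values of $F$ agree and $\mu>0$.

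In the third claim, the limit is optimal and satisfies (4) by Theorem 1. It satisfies (5) by the second claim, so it is the given solution. □

**Remark 1** In the proof of [9, Theorem 2], the bound (5) serves to derive $\|\mathcal L^*(R(X^*,Z^*))\|<\mu$. If a solution of (4) satisfies this last inequality, then it is indeed the only optimal solution, but $X^*=0$. To see this, note that $G^*=G(X^*,Z^*)$ is then positive definite. By (4), $-\tau G^*=(X^*-\tau G^*)_-$ is orthogonal to $X^*\succeq0$, which forces $X^*=0$. By Corollary 1, every optimal $X$ has trace zero and so vanishes, and the common residual determines $Z$.

## 4. EXAMPLES

The first example shows that neither (5) nor uniqueness can be added to the conclusion of Theorem 1, however small $\mu$ is. It also shows that (5) does not imply uniqueness.

**Example 1** Take $0<\mu<1/3$, no inequalities, and the $N$ equations

$$g_1=\cdots=g_N=(1+x_1^2-x_2^2)/\sqrt N .$$

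At relaxation order one the moment matrix is indexed by $1,x_1,x_2$. Thus $m=3$, and the right side of (5) is $N\mu^2/9$. The constraints are the normalization $X_{11}=1$ and $N$ copies of $(X_{11}+X_{22}-X_{33})/\sqrt N=0$. For every $N$ the objective is

$$F(X)=\mu\operatorname{Tr}X+\tfrac12(X_{11}-1)^2+\tfrac12(X_{11}+X_{22}-X_{33})^2 .$$

At each of the positive semidefinite matrices

$$X=\begin{pmatrix}1-2\mu&0&w\\0&0&0\\w&0&1-3\mu\end{pmatrix},\qquad w^2\le(1-2\mu)(1-3\mu),$$

we have $G=\operatorname{diag}(0,2\mu,0)$ and $\|R\|^2=5\mu^2$. These matrices satisfy (4) for every $\tau>0$, so they are optimal by Corollary 1. For $N=1$, the same corollary shows that no optimal solution satisfies (5). For $N=49$, infinitely many optimal solutions satisfy both (4) and (5).

The formulas preceding [9, (7)], read literally, have no normalization row and give $N$ copies of $(X_{11}+X_{22}-X_{33})/\sqrt N=1/\sqrt N$. In that case take $X=\operatorname{diag}(u,1-\mu-u,0)$ with $0\le u\le1-\mu$. Then $G=\operatorname{diag}(0,0,2\mu)$ and $\|R\|^2=\mu^2$, and the conclusions for $N=1$ and $N=49$ are unchanged.

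**Example 2** For general linear data, the step size condition of Theorem 1 is sharp. Let $m=1$, $J=\emptyset$, $\mathcal A(X)=X$, $b=1$, $0<\mu<1$ and $\tau=2$, so that $\tau\|\mathcal L\|^2=2$. Then (2) becomes $X^{k+1}=(2-2\mu-X^k)_+$. From $X^0=0$ the iterates alternate between $0$ and $2-2\mu$.
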